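# The Exact Gain from Allocation in Nearest Neighbor Search with Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gripon, Löwe and Vermet accelerate nearest neighbor search by splitting a database into $q$ classes of $k$ vectors, giving each class a quadratic score, and searching only the best class. For random $\pm1$ vectors in dimension $d$ and a partition that ignores the data, they show that $k$ may be of order $d^2/\log q$. They leave better allocation strategies as an open direction. We determine how much any such strategy can gain. If the query has correlation $\alpha<1$ with a stored vector, and both the partition and the quadratic scores may depend arbitrarily on the data, then the largest feasible class size is
$$k^*\sim\frac{\alpha^2}{1-\alpha^2}\,\log\frac1{1-\alpha^2}\cdot\frac{d^2}{4\log q}.$$
For larger classes, the best possible recall is $k^*/k+o(1)$. We also find the exact threshold when several classes may be searched. The results hold for $\log\log d\ll\log q\le d^{1/200}$ and weights of $O(\log(dq))$ bits.

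## 1. Introduction

Nearest neighbor search asks for the vector of a database that is closest to a query. A common way to avoid reading the whole database is to divide it into classes, keep a short summary of each class, and open only the classes whose summaries match the query. Larger classes mean fewer summaries to consult, so the basic question is how many vectors one summary can represent.

Gripon, Löwe and Vermet [9] study this question when the summary of a class $\mathcal X^i$ is its Hebbian matrix. The class then receives the score $\sum_{x\in\mathcal X^i}\langle x,y\rangle^2$ on a query $y$. For unbiased binary patterns and a query with overlap $\alpha d$, their Corollary 4.2 guarantees success as long as $4k\log q/d^2$ stays below $\alpha^4/2$. Their theorems concern a partition chosen without looking at the patterns. Their experiments on real data use a greedy allocation instead, and their conclusion lists better allocation among the open directions.

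Allocation is potentially very powerful. For uncorrupted queries it removes every limit on $k$, since one can group the patterns by their first $\log_2q$ coordinates and recognize each group by a linear score. For corrupted queries the situation is less clear. There are about $q^{kq}$ partitions to choose from, and the scores of all classes can be fitted jointly to the one selected.

In this note we show that the limit persists for every $\alpha<1$, and we locate it exactly. If $q^\theta$ classes may be searched, with $0\le\theta<1-\alpha^2$, the critical value of $4k\log q/d^2$ is
$$\kappa^*=\frac{\alpha^2}{1-\theta-\alpha^2}\,\log\frac1{1-\alpha^2}.\tag{1}$$
For $\alpha=0.9$ and a single searched class, the guarantee $0.33$ of [9] can thus be raised to $7.08$, and no further.

Section 3 proves that no allocation and no learning rule can exceed (1). Section 4 constructs an allocation that attains it.

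## 2. Related work

Class selection by associative memories was proposed in [17] and analyzed in [9]. The closest study of allocation is that of Iscen et al. [11], who use linear scores. They model a cluster as a sample from a spherical cap and demonstrate the benefit of clustering experimentally, but do not bound what the best partition can achieve. Recent sharp capacity results for linear associative memories [4, 8] optimize the weights for prescribed associations. Here the associations themselves are optimized.

Hypercontractivity is a standard source of lower bounds for near neighbor search [14, 2]. The pole of (1), at $\theta=1-\alpha^2$, is the query exponent of optimal hashing with near-linear space [2]. Space bounds for similarity filters likewise combine isoperimetry with a count of memory states [5]. Counting the states of a weight matrix would lose a factor $\log(dq)$ here, as well as the constant.

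Several ideas in the proofs are borrowed. Splitting a polynomial into structured and nearly Gaussian parts follows De and Servedio [6], and we obtain the splitting by an energy argument in the style of Frieze and Kannan [7]. The construction uses planting [1], soft covering [10], control of all subsets of a planted set [3], and a posterior overlap estimate in the spirit of [12].

## 3. Search problems with arbitrary allocation

Let $x^1,\dots,x^n$, with $n=kq$, be independent and uniform on $\{-1,1\}^d$. A *scheme* inspects these patterns and chooses, possibly at random, a partition into classes $\mathcal X^1,\dots,\mathcal X^q$ of size $k$, together with scores $s_1,\dots,s_q$. Each score is a multilinear polynomial of degree at most two, with integer coefficients bounded in absolute value by $(dq)^{C_0}$. Here $C_0\ge4$ is any fixed constant. There is no restriction on how these objects are computed.

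A *$\sigma$-copy* of $x$ is obtained by flipping its coordinates independently with probability $(1-\sigma)/2$. The query $y$ is an $\alpha$-copy of a uniformly chosen pattern, so its overlap with that pattern is $(\alpha+o(1))d$. If the pattern lies in $\mathcal X^i$, the search succeeds when
$$\#\{j:s_j(y)\ge s_i(y)\}\le\lceil q^\theta\rceil .$$
The *recall* is the probability of this event. The case $\theta=0$ is the highest-score rule of [9].

**Theorem 3.1.** *Fix $\alpha\in(0,1)$ and $\theta\in[0,1-\alpha^2)$. As $d\to\infty$, every scheme has recall at most $\kappa^*/\kappa+o(1)$ if*

1. *$\log\log d\ll\log q\le d^{1/200}$,*
2. *and $4k\log q/d^2\to\kappa\in(0,\infty]$.*

*Proof.* Put $L=\log q$ and $N=\binom d2$. Write $\mathbb U$ and $\mathbb E_0$ for the uniform measure on the cube and its expectation. Let $T_\sigma f(x)$ be the mean of $f$ at a $\sigma$-copy of $x$, and let $D_lf$ be half the difference between the values of $f$ at $y_l=1$ and at $y_l=-1$. Positive constants $c,C$ may depend on all fixed parameters.

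Let $\mathcal H$ be the $N$-dimensional space of polynomials $h(y)=\frac12y^THy$, with $H$ symmetric and of zero diagonal. Give it the inner product of $L^2(\mathbb U)$, so that $\|h\|^2=\frac12\|H\|_F^2$. Set $\|h\|_{\rm op}=\|H\|_{\rm op}$. We need four elementary facts, in which $\sigma\in(0,1)$ is fixed.

First, replacing the coordinates one at a time by Gaussians and using $\cosh v\le e^{v^2/2}$ gives
$$\log\mathbb E_0e^h\le-\tfrac12\log\det(I-H)\le\tfrac12\|h\|^2+\operatorname{tr}|H|^3\qquad(\|h\|_{\rm op}\le\tfrac12).\tag{2}$$
Second, the hypercontractive inequality $\|T_\sigma f\|_r\le\|f\|_{1+\sigma^2(r-1)}$ [13], with $r$ large, implies for fixed $\delta>0$ and $0<b<\sigma^{-2}$ that
$$\mathbb U(T_\sigma1_B\ge\delta)\le C\,\mathbb U(B)^b.\tag{3}$$
The other two follow by expansion in the orthonormal products of $(y_l-\sigma x_l)/\sqrt{1-\sigma^2}$. If $y$ is a $\sigma$-copy of $x$, then
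$$\mathbb E\,h(y)=\sigma^2h(x),\qquad\operatorname{Var}h(y)\le\|h\|^2+|Hx|^2.\tag{4}$$
By Bessel's inequality, $f=T_\sigma1_B$ satisfies at every point
$$\sum_l(D_lf)^2+\sum_{l,m}(D_lD_mf)^2\le C.\tag{5}$$

We also use two concentration inequalities for uniform sign vectors. The Hanson–Wright inequality [16] states that
$$\mathbb U(|y^TQy-\operatorname{tr}Q|>v)\le2\exp\big(-c\min\{v^2/\|Q\|_F^2,\ v/\|Q\|_{\rm op}\}\big).$$
Talagrand's inequality [15] states that the Euclidean distance to a convex set of probability at least $1/2$ exceeds $v$ with probability at most $2e^{-v^2/16}$.

**Step 1: an independence estimate.** Let $f=T_\sigma1_B$ for an arbitrary set $B$, and let $Q_f(y)\in\mathcal H$ have matrix $(D_lD_mf(y))_{l,m}$. Let $\phi$ be a function on $[0,1]$ with $\phi,\phi',\phi''=O(L^2)$. Put $\rho=d^{-1/10}$. We claim that
$$\log\mathbb E_0e^{\phi(f)+h}=\log\mathbb E_0e^{\phi(f)}+\tfrac12\|h\|^2+o(1),\tag{6}$$
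uniformly over $B$ and over $h\in\mathcal H$ satisfying
$$\|h\|\le L^2,\qquad\|h\|_{\rm op}\le2\rho,\qquad\max_y|\langle h,Q_f(y)\rangle|\le\rho .$$

For $t\in[0,1]$, let $\mathbb E_t$ be expectation under the density proportional to $e^F$, where $F=\phi(f)+th$. It suffices to prove $\mathbb E_th=t\|h\|^2+o(1)$ and integrate over $t$.

By the Hoeffding and Hanson–Wright inequalities, outside a set of uniform measure $e^{-c/\rho}$,
$$\max_l|(Hy)_l|\le\sqrt\rho,\qquad\big||Hy|^2-2\|h\|^2\big|\le\sqrt\rho\,L^2.\tag{7}$$
By (2), the density of $\mathbb E_t$ has second moment $e^{O(L^4)}$. As $L^4\ll1/\rho$, the exceptional set has probability at most $e^{-c/\rho}$ under $\mathbb E_t$ too, for a smaller $c$.

The conditional mean of $y_l$ given the other coordinates is $\tanh D_lF$. Taylor expansion gives
$$\tanh D_lF=t(Hy)_l+\phi'(f)D_lf+O\big((Hy)_l^2+L^4(D_lf)^2\big).$$
Now $h=\frac12\sum_ly_l(Hy)_l$, and $(Hy)_l$ does not depend on $y_l$. Hence (5) and (7) yield
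$$\mathbb E_th=t\|h\|^2+\tfrac12\mathbb E_t\Big[\phi'(f)\sum_my_mv_m\Big]+O(\sqrt\rho\,L^4),\qquad v_m=\sum_lH_{ml}D_lf.$$

Write $v_m=\bar v_m+y_me_m$, where $\bar v_m$ does not depend on $y_m$ and $e_m=\sum_lH_{ml}D_mD_lf$. Then
$$\sum_my_mv_m=\sum_my_m\bar v_m+2\langle h,Q_f(y)\rangle,$$
and the last term contributes $O(\rho L^2)$. By (5), the vectors $v$ and $e$ have length $O(\rho)$, and therefore so does $\bar v$. Given the coordinates other than $y_m$, the conditional mean of $y_m\phi'(f)$ is $O(L^4(|D_mf|+|(Hy)_m|))$. By Cauchy–Schwarz, the first term contributes $O(\rho L^6)$. All errors tend to zero because $L\le d^{1/200}$. This proves (6).

We will apply (6) to smooth cutoffs $\phi_\delta$, with $\delta>0$ fixed, chosen so that
$$1_{\{f\ge2\delta\}}\le e^{\phi_\delta(f)}\le1_{\{f\ge\delta\}}+e^{-L^2}.$$

**Step 2: splitting a score.** Fix $\beta\in(\alpha,1)$ and an arbitrary function $M:\{-1,1\}^d\to\mathbb Z$, which will later stand for the competing classes. For a polynomial $\ell$ of degree at most two, let $\mathcal D(\ell)\subset\mathcal H$ consist of the following elements:

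- all $Q_f(y)$, where $y$ is in the cube, $f$ is $T_\alpha1_B$ or $T_\beta1_B$, and $B=\{\ell-M\ge a\}$ for some real $a$;
- the degree-two parts of $\langle u,y\rangle\langle v,y\rangle$, for $u,v$ in a $1/4$-net of the unit sphere of size at most $9^d$.

There are $e^{O(d)}$ elements, each of norm $O(1)$. Put $[h]_\ell=\max_{e\in\mathcal D(\ell)}|\langle h,e\rangle|$. Then $\|h\|_{\rm op}\le2[h]_\ell$. A standard Gaussian $\zeta\in\mathcal H$ has $[\zeta]_\ell=O(\sqrt d)$ with probability tending to one.

We claim that there is a family of $e^{o(N)}$ polynomials, determined by $M$, such that for every score $s$,
$$\{s>M\}=\{\ell+\varsigma g-M\ge\tfrac12\},\qquad\varsigma\ge0,\quad g\in\mathcal H,\quad\|g\|=1,\quad[g]_\ell\le d^{-1/5},\tag{8}$$
for some $\ell$ in the family.

Start with $\ell$ equal to the affine part of $s$, and $h=s-\ell$. As long as $\|h\|>1/(4d)$ and $[h]_\ell>d^{-1/5}\|h\|$, choose $e\in\mathcal D(\ell)$ attaining $[h]_\ell$. Move $ae$ from $h$ to $\ell$, where $a$ is $\langle h,e\rangle/\|e\|^2$ rounded toward zero to a signed power of two. The set $\mathcal D(\ell)$ is recomputed after each move.

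Each move multiplies $\|h\|^2$ by at most $1-cd^{-2/5}$, so there are $O(d^{2/5}\log(dq))$ moves. Given the current $\ell$, there are $e^{O(d)}$ choices for $e$ and $O(\log(dq))$ for $a$. Including the initial affine part, the number of possible outcomes $\ell$ is $\exp(O(d^{7/5}\log(dq)))=e^{o(N)}$.

If the process ends with $\|h\|>1/(4d)$, take $\varsigma=\|h\|$ and $g=h/\varsigma$. Otherwise $|h|\le1/4$ everywhere. Since $s-M$ is an integer, (8) then holds with $\varsigma=0$ and $g$ a typical normalized Gaussian element.

**Step 3: the number of patterns one score can hold.** Fix $\gamma\in(\alpha^2,1)$ and $\varepsilon\in(0,1)$. Call a set of patterns *$M$-held* if, for some score $s$, the set $A=\{s>M\}$ satisfies $\mathbb U(A)\le q^{-\gamma}$ and $T_\alpha1_A\ge\varepsilon$ at each of these patterns. We show that for $r\asymp N/L$, uniformly in $M$,
$$\mathbb P(x^1,\dots,x^r\text{ are $M$-held})\le\exp\Big(-\frac{\gamma rL}{\alpha^2}+\frac N2\log\frac1{1-\alpha^2}+o(N)\Big).\tag{9}$$

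Fix $0<b<\beta^2/\alpha^2$ and put $\lambda=b\alpha^4/\beta^4<1$. Suppose the patterns are held by $s$, and decompose $s$ as in (8). Let $z_*=\lceil\sqrt{2b\gamma L/\lambda}\,\rceil$. For integers $0\le z<z_*$, define
$$z'=\alpha^2z+1+L^{1/4},\qquad B_z=\{\ell+\varsigma z'-M\ge\tfrac12\},$$
and let $B_{z_*}$ be the whole cube. We first prove
$$\mathbb U(T_\alpha1_{B_z}\ge\varepsilon/4)\le\exp(-b\gamma L+\lambda z^2/2+o(L)).\tag{10}$$

This is trivial for $z=z_*$. Otherwise let $f=T_\beta1_{B_z}$, and let $\nu$ have density proportional to $e^{\phi_{\varepsilon/16}(f)}$. By (6), $\log\mathbb E_\nu e^{ag}=a^2/2+o(1)$ for $|a|\le L$. Put $z''=(z'+L^{1/4})/\beta^2$ and tilt $\nu$ by $e^{ag}$ with $a=z''+3$. The exponential Chebyshev inequality gives the event $|g-a|\le3$ tilted probability at least $1/2$. Thus $\nu(g\ge z'')\ge e^{-z''^2/2-o(L)}$, and so
$$\mathbb U(f\ge\varepsilon/16,\ g\ge z'')\ge\mathbb U(f\ge\varepsilon/8)\,e^{-z''^2/2-o(L)}-e^{-L^2}.$$

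Let $G$ be the matrix of $g$. By (7), $|Gx|^2\le3$ outside a set of measure $e^{-L^2}$. Take $x$ with this property in the event on the left. By (4), a $\beta$-copy of $x$ lies in $B_z\cap\{g\ge z'\}\subset A$ with probability at least $\varepsilon/32$. Since $\mathbb U(A)\le e^{-\gamma L}$, it follows that
$$\mathbb U(f\ge\varepsilon/8)\le\exp\Big(-\gamma L+\frac{\alpha^4z^2}{2\beta^4}+o(L)\Big).$$
Finally, $T_\alpha1_{B_z}\le T_{\alpha/\beta}1_{\{f\ge\varepsilon/8\}}+\varepsilon/8$, so (3) gives (10).

We now turn to the stored patterns. Let $X$ be their $r\times d$ matrix. Since $r\ge d$, the convex set $\{\|X\|_{\rm op}\le C\sqrt r\}$ has probability at least $1/2$. By Talagrand's inequality, $X$ lies within Frobenius distance $L\sqrt r$ of it, except with probability $2e^{-rL^2/16}$, which is negligible in (9). Consequently
$$\|XG\|_F\le C\sqrt r\,\|G\|_F+L\sqrt r\,\|G\|_{\rm op}=O(\sqrt r).$$
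The set $R$ of indices with $|Gx^\mu|^2\le L^{1/4}$ therefore has size $r-o(r)$.

For $\mu\in R$, put $z_\mu=\min\{\lfloor g(x^\mu)_+\rfloor,z_*\}$. For $z<z_*$ we have $A\cap\{g\le z'\}\subset B_z$, so (4) implies
$$T_\alpha1_{B_{z_\mu}}(x^\mu)\ge\varepsilon/2\qquad(\mu\in R).\tag{11}$$
Let $\psi_x(y)=\sum_{l<m}x_lx_my_ly_m$, so that $\langle h,\psi_x\rangle=h(x)$ for $h\in\mathcal H$. Set
$$Z=\sum_{\mu\in R}z_\mu^2,\qquad w_\mu=\frac{z_\mu}{\sqrt{Z+r}},\qquad Y=\sum_{\mu\in R}w_\mu\psi_{x^\mu},\qquad V=\frac Z{\sqrt{Z+r}}.$$
Then $\langle g,Y\rangle\ge V$ and $V^2\ge Z-r$. Also $V=O(d)$, $w_\mu=O(L/d)$ and $\sum w_\mu^2\le1$.

There are only $e^{o(N)}$ choices for $\ell$, the sets $B_z$, the set $R$ and the integers $z_\mu$. Indeed, each $B_z$ is one of at most $2^d+1$ level sets of $\ell-M$, and the last two items have $e^{O(r\log L)}$ possibilities. Fix one choice satisfying (10). It remains to bound the probability that (11) holds and that *some* unit $g$ with $[g]_\ell\le d^{-1/5}$ has $\langle g,Y\rangle\ge V$.

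Let $\xi\sim\mathcal N(0,\lambda I)$ in $\mathcal H$. Let $\mathcal K=\{\|\xi\|\le Cd,\ [\xi]_\ell\le Cd^{4/5}\}$ with $C$ large, and define
$$\Gamma=1_{\{(11)\text{ holds}\}}\;\mathbb E_\xi\big[1_{\mathcal K}(\xi)\,e^{\langle\xi,Y\rangle}\big].$$
For $\xi\in\mathcal K$, estimate (6) applies to $h=w_\mu\xi$, $f=T_\alpha1_{B_{z_\mu}}$ and $\phi_{\varepsilon/4}$. Independence of the patterns, (10) and $\mathbb E_\xi e^{\|\xi\|^2/2}=(1-\lambda)^{-N/2}$ give
$$\mathbb E\,\Gamma\le(1-\lambda)^{-N/2}\exp(-b\gamma rL+\lambda Z/2+o(N)).$$

On the event in question, substitute $\xi=\lambda Vg+\zeta$. Restrict $\zeta$ to the symmetric set $\mathcal K_0=\{\|\zeta\|\le d,\ [\zeta]_\ell\le d^{4/5}\}$, which has $\mathcal N(0,\lambda I)$-probability at least $1/2$. We obtain
$$\Gamma\ge e^{\lambda V\langle g,Y\rangle-\lambda V^2/2}\;\mathbb E_\zeta\big[1_{\mathcal K_0}e^{\langle\zeta,Y-Vg\rangle}\big]\ge\tfrac12e^{\lambda(Z-r)/2}.$$
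By Markov's inequality, the event has probability at most $(1-\lambda)^{-N/2}e^{-b\gamma rL+o(N)}$. Sum over the choices, then let $\beta\to1$ and $b\to\alpha^{-2}$, so that $\lambda\to\alpha^2$. This proves (9).

**Step 4: all classes together.** Choose $k'\le k$ with $4k'L/d^2\to\kappa'\in(0,\infty)$, taking $k'=k$ if $\kappa$ is finite. Independently of everything else, select $qk'$ of the patterns at random. They are independent and uniform, and drawing the query from them does not change the recall. With probability tending to one, each class contains at most $2k'$ of them.

Fix $\kappa_1>\kappa^*$ and put $r=\lceil\kappa_1N/(2L)\rceil$. Choose $\eta>0$ so small that $\gamma=1-\theta-2\eta$ satisfies
$$\kappa_1(\gamma/\alpha^2-1)>\log\frac1{1-\alpha^2}.$$
Since $\binom{qk'}r\le e^{rL+O(r)}$, estimate (9) shows that, for fixed $M$, the expected number of $M$-held sets of $r$ selected patterns is at most $e^{-cN}$. Disjoint sets are independent. The probability of finding $\varepsilon q$ disjoint ones is therefore at most $e^{-c\varepsilon qN}$.

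Now choose a uniformly random set $J$ of $\lceil q^{1-\theta-\eta}\rceil$ classes, and let $M=\max_{j\in J}s_j$. By assumption 1, the number of possible functions $M$ is
$$\exp\big(O(|J|N\log(dq))\big)=e^{o(qN)}.$$
With probability tending to one, even this data-dependent $M$ thus admits fewer than $\varepsilon q$ disjoint held sets.

Put $A_i=\{s_i>M\}$. A successful query from class $i$ lies in $A_i$ unless $J$ meets the at most $\lceil q^\theta\rceil$ classes scoring at least as high as class $i$. This has probability $o(1)$. Moreover, each point of the cube lies in at most $q/|J|$ of the sets $A_i$ on average over $J$. Hence the expected number of classes with $\mathbb U(A_i)>q^{-\gamma}$ is at most $q^{1-\eta}$.

With probability tending to one, all but $2\varepsilon q$ classes therefore contain fewer than $r$ selected patterns with $T_\alpha1_{A_i}\ge\varepsilon$. The recall is at most $r/k'+5\varepsilon+o(1)$. Let $\varepsilon\to0$, $\kappa_1\downarrow\kappa^*$ and, if $\kappa=\infty$, also $\kappa'\to\infty$. ∎

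The score of [9] has integer coefficients bounded by $kd$. The theorem thus applies to that algorithm with exact comparisons.

**Corollary 3.2.** *Assume the conditions of Theorem 3.1, with $\theta=0$ and $k$ polynomially bounded in $dq$. If $\kappa>\frac{\alpha^2}{1-\alpha^2}\log\frac1{1-\alpha^2}$, no allocation makes the error probability of the algorithm of [9] tend to zero. If $\kappa=\infty$, the error probability tends to one for every allocation.*

**Remark 3.3.** Equal class sizes were used only to bound the contribution of the exceptional classes in Step 4. The theorem remains true whenever all classes have size $O(k)$.

## 4. Optimally allocated patterns

We now show that Theorem 3.1 is sharp. The allocation has two levels. Groups of classes gather around random anchors, which linear scores recognize. Within each group, the classes are chosen so that their Hebbian matrices are unusually large. We first generate a database with this structure, and then show that it can be coupled to agree with a uniform database at almost every pattern.

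**Theorem 4.1.** *Under the conditions of Theorem 3.1, there are schemes with recall at least $\min\{1,\kappa^*/\kappa\}-o(1)$.*

*Proof.* It suffices to obtain recall tending to one when $\kappa<\kappa^*$ is close to $\kappa^*$. For a larger database, use the construction on a subdatabase and distribute the remaining patterns arbitrarily. For a smaller one, add independent random patterns and delete them before the final rebalancing.

Put
$$t=\frac{\alpha^2}{1-\alpha^2},\qquad\tau=\frac tk,\qquad\Phi(v)=v-\log(1+v),\qquad\gamma_2=\frac{\alpha^4(1+t)}\kappa=\frac{\alpha^2t}\kappa.$$
Since $\log(1+t)>\alpha^2$, we have $\Phi(t)<\alpha^2t<\kappa^*$. Also
$$\alpha^2\Big(1-\frac{\Phi(t)}\kappa\Big)+\gamma_2=\alpha^2\Big(1+\frac{\log(1+t)}\kappa\Big)>1-\theta.$$
We may therefore fix $\chi,u>0$ such that
$$\Phi(t)/\kappa<\chi<\gamma_2<1,\qquad u<1-\chi,\qquad\gamma:=\alpha^2u+\gamma_2>1-\theta.\tag{12}$$

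**Step 1: the planted database.** Reserve $d_1=\lfloor\sqrt d\rfloor$ coordinates, and call the others the main part. From now on $\mathcal H$, $\psi_x$ and $N$ refer to the main part. We still have $N/k\sim2L/\kappa$.

Let $\pi$ be the law $\mathcal N(0,\tau I)$ on $\mathcal H$, conditioned on
$$\|h\|_{\rm op}\le d^{-1/3},\qquad\big|\|h\|^2-\tau N\big|\le1 .$$
These conditions hold with probability tending to one. Let $P_h$ have density $f_h=e^h/\mathbb E_0e^h$. Invariance of $\pi$ under sign changes of the coordinates gives $\int f_h\,d\pi\equiv1$. For $h,h'$ in the support of $\pi$, estimate (6) with $B=\emptyset$ and $\phi=0$ gives
$$f_h=e^{h-\|h\|^2/2+o(1)},\qquad\mathbb E_0f_hf_{h'}=e^{\langle h,h'\rangle+o(1)}.\tag{13}$$
Together with (2) and the triangle inequality for the Schatten 3-norm, this implies
$$\log\int e^{g-\langle g,h\rangle}\,dP_h\le3\|g\|^2+o(1)\qquad(g\in\mathcal H,\ \|g\|_{\rm op}\le\tfrac14).\tag{14}$$

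Form $q_1=\lfloor q/q_2\rfloor$ groups of $q_2=\lfloor q^\chi\rfloor$ classes each, leaving $o(q)$ classes unused. Give group $a$ an independent uniform anchor $v^a\in\{-1,1\}^{d_1}$, and give class $i$ an independent $h_i\sim\pi$. Put $\omega=\sqrt{2uL/d_1}$. Given these choices, generate the patterns independently as follows:

- Choose a uniform group $a$. Draw the reserved coordinates independently, with means $\omega v^a_l$.
- With probability $1/L$, draw the main part uniformly. Call such a pattern *background*.
- Otherwise choose a uniform class $i$ of the group, and draw the main part from $P_{h_i}$.

With probability tending to one, every used class has size $(1+o(1))k$.

**Step 2: Hebbian sums in a planted class.** Fix $h$ in the support of $\pi$. Let $S$ consist of at most $2k$ independent samples from $P_h$, and write $\psi_R=\sum_{x\in R}\psi_x$. For each fixed small $\eta>0$, with probability at least $1-e^{-ck}$, we have $\|\psi_S\|_{\rm op}\le\eta k$ and, simultaneously for all $R\subset S$,
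$$\langle\psi_R,h\rangle=|R|\tau N+O(\eta N),\qquad\|\psi_R\|^2=|R|N(1+|R|\tau)+O(\eta kN).\tag{15}$$

For the operator norm, apply (14) to small multiples of $\pm(\langle v,y\rangle^2-1)$, for unit $v$. Their inner products with $h$ are $o(1)$. The exponential Chebyshev inequality and a union bound over a $1/4$-net give the claim, since $k\gg d$. The matrix of $\psi_R$ is $\sum_{x\in R}(xx^T-I)$, so on this event $\|\psi_R\|_{\rm op}\le3k$ for all $R$.

Now fix $R$, enumerate it, and let $\psi_{[j]}$ be the sum of its first $j$ terms. Stop when $\|\psi_{[j]}\|^2>(3+4t)kN$ or $\|\psi_{[j]}\|_{\rm op}>3k$. Apply (14) conditionally at each step, with $g=\pm\delta h$ and with $g=\pm\delta\psi_{[j-1]}/k$. In both cases $\|g\|^2=O(\delta^2N/k)$. Taking $\delta$ to be a small multiple of $\eta$, we find that, except with probability $e^{-cN}$,
$$\big|\langle\psi_{[j]},h\rangle-j\|h\|^2\big|\le\eta N,\qquad\Big|\sum_{i\le j}\big(\psi_{[i-1]}(x^i)-\langle\psi_{[i-1]},h\rangle\big)\Big|\le\eta kN$$
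up to and including the stopping time. The identity
$$\|\psi_{[j]}\|^2=jN+2\sum_{i\le j}\psi_{[i-1]}(x^i)$$
then gives (15) for these sums, and shows that the first stopping condition is never met. A union bound over the at most $2^{2k}=e^{o(N)}$ sets $R$ completes the step.

**Step 3: the background hides a class.** Draw $h\sim\pi$, and then draw $n'$ independent points from $(1-w)\mathbb U+wP_h$. Assume $w=q^{-\chi+o(1)}$ and $wn'\le(1+o(1))k$. Let $F$ be the posterior mean of $f_h$ given the points. We claim that for every fixed $\varepsilon>0$,
$$\mathbb E\,\mathbb E_0(F-q^{2\varepsilon})_+\to0.\tag{16}$$
Given the points, a fresh sample $x\sim P_h$ has density $F$. It therefore suffices to show that $F(x)\le q^{2\varepsilon}$ with probability tending to one.

Let $\mathcal B=\{h':\langle h,h'\rangle>\varepsilon L\}$. The Gaussian tail bound gives $\pi(\mathcal B)\le e^{-cN}$. The posterior is proportional to $\Lambda\,d\pi$, where
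$$\Lambda(h')=\prod_{\mu\le n'}\big(1-w+wf_{h'}(x^\mu)\big).$$
Its normalizing constant is the density of the data with respect to the uniform law. It is thus at least $e^{-d}$ with probability at least $1-e^{-d}$.

Let $S$ be the set of points actually drawn from $P_h$. We may assume $|S|\le(1+o(1))k$. Averaging over the other points, the conditional expectation of $\int_{\mathcal B}\Lambda\,d\pi$ is at most
$$\sum_{R\subset S}w^{|R|}\int_{\mathcal B}\prod_{x\in R}f_{h'}(x)\,d\pi(h').\tag{17}$$

If $j=|R|\le\delta k$, then by (13) the expectation of the corresponding term is at most $e^{-cN+O(\delta N)}$. Fix $\delta$ small enough that this is exponentially small in $N$.

If $j>\delta k$, extend the integral to all of $\mathcal H$. By (13) and Gaussian integration, it is at most
$$e^{o(N)}(1+j\tau)^{-N/2}\exp\Big(\frac{\tau\|\psi_R\|^2}{2(1+j\tau)}\Big).$$
On the event (15), this equals $\exp(\frac N2\Phi(j\tau)+O(\eta N))$. Convexity gives $\Phi(j\tau)\le(j/k)\Phi(t)+o(1)$. The term of (17) is thus at most
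$$\exp\big(-jL(\chi-\Phi(t)/\kappa)+O(\eta N)\big),$$
which is at most $e^{-cN}$ for small $\eta$, by (12).

There are $e^{o(N)}$ terms. By Markov's inequality, $\mathcal B$ has posterior mass at most $e^{-cN}$ with probability tending to one. Since $f_{h'}\le2^d$, its contribution to $F(x)$ is then $o(1)$. By (13), the contribution of its complement has mean at most $2q^\varepsilon$ over $x\sim P_h$. Another application of Markov's inequality proves (16).

**Step 4: coupling with a uniform database.** Reveal the anchors, and then the planted patterns one at a time together with their groups. The class labels remain hidden. The next pattern has conditional density $q_1^{-1}\sum_aF_a$, where $F_a$ is the conditional density of a new pattern of group $a$. Given the group labels, the functions $F_a$ are independent, and each has mean one at every point.

Choose $\varepsilon>0$ with $u+3\varepsilon<1-\chi$, and put $\Theta=q^{u+3\varepsilon}=o(q_1)$. The density $F_a$ is a product of two factors, on disjoint sets of coordinates.

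The reserved factor is $\prod_l(1+\omega v_l^ax_l)$. Under its own law it equals $q^{u+o(1)}$ in probability.

The main factor is a convex combination of $1$ and the posterior means of the $f_{h_i}$. For a given $i$, reveal in addition which earlier patterns of the group belong to its other classes. The remaining patterns are as in Step 3, with $w\sim L/q_2$, and with $wn'\le(1+o(1))k$ except with probability $o(1)$. By Jensen's inequality, (16) also holds without this extra information, and hence for the main factor.

Combining the two factors gives $\mathbb E\,\mathbb E_0(F_a-\Theta)_+=o(1)$, uniformly over the position of the pattern. The truncation $\min\{F_a,\Theta\}$ has variance at most $\Theta$ at each point, given the group labels. Therefore
$$\mathbb E\,\mathbb E_0\Big|\frac1{q_1}\sum_aF_a-1\Big|\le\sqrt{\Theta/q_1}+2\,\mathbb E\,\mathbb E_0(F_1-\Theta)_+=o(1).$$
Successive maximal couplings now produce independent uniform patterns, each of which equals the corresponding planted pattern with probability $1-o(1)$.

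Given the real database, the scheme samples all the planted objects from their conditional law under this coupling. It adopts the planted classes and moves $o(n)$ patterns to make all sizes equal to $k$. It remains to find scores that succeed on the planted database.

**Step 5: the scores.** If class $i$ belongs to group $a$ and has planted members $S_i$, put
$$s_i(y)=\alpha\omega\langle v^a,y\rangle+\frac{\alpha^2}k\psi_{S_i}(y).$$
The first term uses the reserved coordinates. The second is the centered Hebbian score on the main part. Unused classes receive score zero.

By Step 2 and a union bound, we may assume that every such quadratic term has operator norm $o(1)$ and squared norm $(2\gamma_2+o(1))L$. By (2),
$$\mathbb E_0e^{\alpha^2\psi_{S_i}/k}\le q^{\gamma_2+o(1)},\qquad\mathbb E_0e^{s_i}\le q^{\gamma+o(1)}.\tag{18}$$

Let the query $y$ come from $x\in S_i$. Apply (15) to $S_i\setminus\{x\}$, and then (14) to small multiples of $\pm\psi_{S_i\setminus\{x\}}/k$. As $N/k\to\infty$, this gives
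$$\psi_{S_i}(x)=N+\psi_{S_i\setminus\{x\}}(x)=(1+t+o(1))N$$
in probability. If $W$ is the matrix of $\psi_{S_i}$, then the mean of $|Wx|^2$ over $S_i$ is $O(\|W\|_F^2)=o(N^2)$. Hence (4) shows that the quadratic term of $s_i(y)$ is $(2\gamma_2+o(1))L$ in probability. The linear term has mean $2\alpha^2uL$ and variance $O(L)$. Thus $s_i(y)=(2\gamma+o(1))L$.

For a class in another group, $y$ is uniform and independent of its score. By (18), the expected number of such classes scoring at least $(2\gamma-o(1))L$ is at most $q^{1-\gamma+o(1)}=o(q^\theta)$.

Another class in the same group has the same linear term, and its quadratic term is independent of the uniform main part of $y$. The expected number of these classes whose quadratic term reaches $(2\gamma_2-o(1))L$ is at most $q^{\chi-\gamma_2+o(1)}=o(1)$.

The recall therefore tends to one. Finally, multiply all coefficients by $d^3$ and round them to integers. On the original scale this changes each score by $O(1/d)$, which affects none of these estimates. ∎

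**Corollary 4.2.** *Under the conditions of Theorem 3.1, the best recall over all allocations and all admissible quadratic scores converges to $\min\{1,\kappa^*/\kappa\}$.*

**Remark 4.3.** The logarithm in (1) comes from the second level of the allocation. For a general value of $t$, the exponent $\gamma$ in (12) is limited by
$$\alpha^2\big(1-\Phi(t)/\kappa\big)+\alpha^4(1+t)/\kappa ,$$
and our choice of $t$ maximizes this expression. Setting $t=0$ corresponds to clustering around anchors only, and gives the smaller threshold $\alpha^4/(1-\theta-\alpha^2)$. The ratio of the two thresholds is $\alpha^{-2}\log\frac1{1-\alpha^2}$, which is unbounded as $\alpha\to1$.

## 5. Conclusion

For dense random patterns and corrupted queries, the class size $d^2/\log q$ of [9] is of optimal order among all allocation strategies and all quadratic learning rules, in the range considered here. Allocation improves only the constant, whose best value is (1). Hebbian matrices supplemented by a linear term already attain it.

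The optimal allocation involves sampling from a posterior distribution, and we do not know whether (1) can be reached in polynomial time. The exact constant for Hebbian scores without a linear term also remains open, as do the range $d^{1/200}<\log q\ll d$, sparse patterns, and scores of higher degree.
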